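# Critical configurations for velocity and multiple line estimation with known attitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a set of tracked 3D lines determines the camera velocity, up to scale, depends on the scene and on the motion. The failures are called critical configurations, and for lines they have been studied mainly in three views. This paper determines them for any number of lines and views, when the attitude is known, as in a Manhattan World, and every line is seen without noise in every view. Two elementary degeneracies are excluded throughout: a camera on a line that meets all scene lines, and a motion confined to a plane through a scene line. We prove an exact formula for the dimension of the ambiguity and turn it into a complete list for analytic motions. If no line meets all scene lines, a critical motion follows a conic, a twisted cubic, or a component of an elliptic quintic. Consequently, nine generic lines admit no critical analytic motion, and neither do nine suitably placed Manhattan lines. Outside the list, an accelerometer gives the metric velocity and map exactly when the acceleration cannot be explained as a sensor error.

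## I. Introduction

Lines are natural landmarks in human-made environments. Mateus, Lima, and Miraldo [1] estimate several of them at once with a nonlinear observer, reading the attitude from the Manhattan frame. The linear velocity is supplied by a second observer [2], which needs an inertial measurement unit (IMU) and the optical flow of a planar target. They point to ill-posed configurations as a difficulty of the multiple-feature problem and use the Manhattan structure to make these less frequent. This raises a question that precedes any observer design: for which scenes and motions do the lines themselves determine the velocity and the map?

For point features, critical configurations have been classified for any number of projective views [3], [4]. For lines, Buchanan [5], Maybank [6], and Navab and Faugeras [7] described the critical sets of three views with unknown attitude. García Fontán et al. [8] found the singular poses of one camera observing four or five known lines. Yang and Huang [9] identified several degenerate motions of line-aided inertial navigation, such as motion parallel to a line. None of these works gives a necessary and sufficient condition for a whole trajectory in front of unknown lines.

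The closest setting is that of Rother and Carlsson [10], who use a reference plane and study critical configurations of points. Known attitude corresponds to a reference plane at infinity. Rother [11] showed that lines and cameras can then be recovered from one linear system. To our knowledge, the configurations for which this system is singular have not been classified.

This work classifies them under complete visibility and Assumption 1 below. The answer is governed by the dimension $s$ of the span of the lines' Plücker vectors. For a nonplanar analytic motion, the critical configurations are as follows.

| Scene | Camera centers | Scene lines |
|---|---|---|
| $s=6$ | on a twisted cubic | its chords, and lines through one of its points |
| $s=5$, no common transversal | on an elliptic quintic | its trisecants |
| $s=4$, two skew transversals | on a cubic surface containing both | on that surface |
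| $s=3$ | anywhere | three lines, or all but one concurrent |

Theorem 2 gives the precise statement and the remaining scenes. Theorem 3 treats planar and straight analytic motions. Both follow from Theorem 1, which holds for any compact set of views.

Theorem 1 is modeled on the analysis of complete bipartite frameworks by Bolker and Roth [12] and Whiteley [13], where a quadric through the joints produces a flex. Here a field of planes takes the place of the quadric. The zero sets of such fields are known in algebraic geometry [14], [15]. Our contribution is their connection with line reconstruction, and the classification that results.

## II. Background

This section presents the measurement model, the line geometry we need, and the classical facts used in the proofs.

### A. Measurements of 3D Lines

Let $X\subset\mathbb R^3$ be a nonempty compact set of camera centers. Let $L_i=q_i+\mathbb R d_i$, $i=1,\dots,N$, be distinct lines disjoint from $X$. Since the attitude is known, the camera at $p$ measures, in the world frame, the unit moment $n_i(p)$ along $d_i\times(q_i-p)$. No endpoints or incidences between lines are given.

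The configuration is *critical* if the same measurements are produced by centers and lines that are not obtained from it by translation and scaling. An *analytic motion* is the image of a nonconstant real-analytic map on a compact interval. Incidence is projective, so parallel lines are concurrent. A *common transversal* is a line that meets every $L_i$.

**Assumption 1.** (a) No center lies on a common transversal. (b) $X$ is not contained in a plane through any $L_i$.

Condition (a) says that $n_1(p),\dots,n_N(p)$ span $\mathbb R^3$. Without it, a camera cannot be located even in a known map [8]. Condition (b) says that the $n_i(p)$, $p\in X$, span $d_i^\perp$. Without it, a line cannot be triangulated even from known cameras. Assumption 1 is in force from now on. It implies that $N\ge3$ and that the lines are not all concurrent.

Following [11], let $W$ be the space of maps $u:X\to\mathbb R^3$ and vectors $w_i\in\mathbb R^3/\mathbb Rd_i$ such that
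$$n_i(p)^T\big(u(p)-w_i\big)=0\qquad\text{for all }p\in X\text{ and all }i.\tag{1}$$
Translations and scaling form a four-dimensional subspace of $W$.

**Lemma 1.** *The configuration is critical if and only if $\dim W>4$.*

*Proof.* By (b), any configuration with the same measurements has the same line directions. Its centers and lines therefore solve (1). Conversely, let $(u,w)\in W$. By (a), $u$ is determined by $w$ and is continuous. By (1) and compactness, the centers $p+\varepsilon u(p)$ and lines $L_i+\varepsilon w_i$ have exactly the original unit moments for small $\varepsilon$. ∎

### B. Line Geometry

Put $V=\mathbb R^4$ and $x=(1,p)$. We identify $\Lambda^4V$ with the scalars and $\Lambda^3V$ with $V^*$. A line, its two-dimensional subspace of $V$, and its Plücker vector in $\Lambda^2V$ share one symbol. Then (1) becomes
$$L_i\wedge x\wedge u(x)=L_i\wedge x\wedge w_i,\qquad u(x)\in V/x,\quad w_i\in V/L_i.\tag{2}$$
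Translations and scaling are the solutions in which all $u(x)$ and $w_i$ are represented by one $v\in V$.

Define
$$U=\operatorname{span}X,\quad r=\dim U,\qquad S=\operatorname{span}\{L_i\}\subset\Lambda^2V,\quad s=\dim S.$$
Assumption 1 states that $S\wedge x=\Lambda^2V\wedge x$ for $x\in X$, and that $U+L_i=V$.

Lines are the zeros of the *Klein form* $\ell\wedge\ell$. The common transversals are the lines in $S^\perp=\{\sigma:\sigma\wedge S=0\}$. For $\sigma\in S^\perp$, define $\theta_\sigma:V\to V^*$ by
$$\theta_\sigma(x)\cdot y=\sigma\wedge x\wedge y.$$
If $\sigma_j$ is a basis of $S^\perp$, the covectors $\theta_{\sigma_j}(x)$ are independent exactly when $x$ lies on no common transversal.

Since (2) is linear with real coefficients, we may compute $\dim W$ over $\mathbb C$. All auxiliary points, transversals, curves, and surfaces below are allowed to be complex.

### C. Facts from Algebraic Geometry

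We use the following standard facts [15]–[18].

**F1 (Koszul complex).** If $A:U\to\Lambda^2V$ is linear and $A(x)\wedge x\equiv0$, then $A(x)=x\wedge v$ for some $v\in V$. If $\theta:U\to V^*$ is homogeneous quadratic and $\theta(x)\cdot x\equiv0$, then $\theta(x)=A(x)\wedge x$ for some linear $A$.

**F2 (Extension).** A function on a complex vector space that is homogeneous of degree one, and regular outside a subset of codimension at least two, is linear.

**F3 (Twisted cubics).** Six points with no four coplanar lie on a twisted cubic $\Gamma$. In suitable coordinates, its ideal is generated by the $2\times2$ minors of
$$\begin{pmatrix}x_0&x_1&x_2\\x_1&x_2&x_3\end{pmatrix}.$$
The linear syzygies of the signed minors are the combinations of the rows. The zero sets of the nonzero row combinations are the points of $\Gamma$. Those of the nonzero column combinations are its *chords*, tangents included. A point off $\Gamma$ lies on exactly one chord. The chords through a point of $\Gamma$ form an irreducible quadric cone.

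**F4 (Null correlation).** Let $\Omega$ be the cotangent bundle of $\mathbb P^3$. Sections of $\Omega(k+1)$ are the maps $\theta:V\to V^*$ of degree $k$ with $\theta(x)\cdot x\equiv0$. If $\sigma\wedge\sigma\ne0$, then $E=\Omega(3)/\mathcal O(1)\theta_\sigma$ is a rank-two bundle with $c_1=4$, $c_2=5$, and $H^0(E(-2))=0$. Sections of $E(k)$ lift to $\Omega(k+3)$.

A section of $E$ that vanishes on no surface has as zero scheme a curve of degree five and arithmetic genus one, possibly reducible or nonreduced. We call it an *elliptic quintic of $\sigma$*. A *trisecant* is a line that lies in it or meets it in a scheme of length at least three.

**F5 (Hilbert–Burch).** Suppose that $\theta_{\sigma_1}\wedge\theta_{\sigma_2}=0$ defines a curve $D$. Define a cubic form $C$ by $\theta\wedge\theta_{\sigma_1}\wedge\theta_{\sigma_2}=C(x)\,x$ in $\Lambda^3V^*\cong V$. Then $\theta\mapsto C$ gives an exact sequence
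$$0\to\mathcal O(1)^2\to\Omega(3)\to\mathcal I_D(3)\to0,$$
which is also exact on global sections.

## III. The Ambiguity of a Line Scene

This section replaces (2), whose size grows with the numbers of lines and views, by a problem with at most 24 unknowns.

A *plane field* is a homogeneous quadratic map $\theta:U\to V^*$ with $\theta(x)\cdot x\equiv0$. It is *admissible* if it satisfies two conditions:

- **(C)** For every center $x$, $\theta(x)\in\{\theta_\sigma(x):\sigma\in S^\perp\}$.
- **(T)** Every $L_i$ is *tangent*, meaning that $\theta(y)$ vanishes on $L_i$ for all $y\in U\cap L_i$.

The fields $\sum_j\lambda_j\theta_{\sigma_j}$, with $\lambda_j$ linear forms, are admissible. We call them *trivial*.

**Theorem 1.** *Let Assumption 1 hold. Let $\mathcal F\subset U\otimes S$ be spanned by the tensors*
$$y\otimes L_i\quad(y\in U\cap L_i),\qquad x\otimes\ell\quad(x\in X,\ \ell\in S,\ \ell\wedge x=0).$$
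*Then*
$$\dim W=rs-\dim\mathcal F.\tag{3}$$
*Moreover, $W/V$ is isomorphic to the space of admissible plane fields modulo trivial ones. In particular, the configuration is critical if and only if it has a nontrivial admissible field.*

*Proof.* Given $(u,w)\in W$, consider the linear forms $f_i(x)=L_i\wedge x\wedge w_i$. If $\sum c_iL_i=0$, then (2) shows that $\sum c_if_i$ vanishes on $X$, hence on $U$. So there is a unique bilinear form $F$ on $U\times S$ with $F(x,L_i)=f_i(x)$. For $x\in X$ it satisfies $F(x,\ell)=\ell\wedge x\wedge u(x)$. These two expressions show that $F$ annihilates $\mathcal F$.

Conversely, let $F$ annihilate $\mathcal F$. For $x\in X$, the form $F(x,\cdot)$ factors through $S\wedge x=(V/x)^*$, and so defines a unique $u(x)\in V/x$. The form $F(\cdot,L_i)$ vanishes on $U\cap L_i$. Since $U+L_i=V$, it extends uniquely to a form on $V$ vanishing on $L_i$, and so defines a unique $w_i\in V/L_i$. These data satisfy (2). Thus $W$ is the annihilator of $\mathcal F$, which proves (3).

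Now write $F(x,\ell)=A(x)\wedge\ell$, where $A:U\to\Lambda^2V$ is linear and unique up to maps into $S^\perp$. Put $\theta(x)=A(x)\wedge x$. Annihilating the tensors $y\otimes L_i$ is condition (T). Annihilating the tensors $x\otimes\ell$ means $A(x)\in x\wedge V+S^\perp$. This is (C), because $x\wedge V$ is the kernel of wedging with $x$.

By F1, every plane field arises from some $A$. Also by F1, the field is trivial exactly when $A(x)=x\wedge v+\sum\lambda_j(x)\sigma_j$, that is, when $F$ comes from a vector $v\in V$. ∎

Some scenes are critical whatever the motion. Call a scene *deficient* if $N=3$ or all but one of its lines are concurrent.

**Lemma 2.** *A deficient scene is critical for every $X$.*

*Proof.* If $N=3$, every $w$ determines a solution $u$ of (1), so $\dim W=6$. Suppose instead that $L_1,\dots,L_{N-1}$ pass through $O$. Take $w_i=0$ for $i<N$, any $w_N$, and $u(x)=t(x)O$. Only the equation for $L_N$ remains. It determines $t(x)$, since $L_N\wedge x\wedge O\neq0$ by Assumption 1(a). This two-dimensional family meets $V$ only in the multiples of $O$. ∎

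## IV. Critical Configurations for Multiple Lines

### A. Spatial Motions

A nonplanar analytic motion meets each plane in finitely many points. It therefore satisfies the hypothesis of the next theorem, which also covers finite sets of views.

**Theorem 2.** *Let Assumption 1 hold, and let $X$ contain eight points with no four coplanar. The scene is of exactly one of the following types, and the configuration is critical if and only if the stated condition holds.*

1. *$s=6$. The set $X$ lies on a twisted cubic $\Gamma$, and there is $O\in\Gamma$ such that each $L_i$ is a chord or passes through $O$.*

2. *$s=5$, with no common transversal and $S^\perp=\langle\sigma\rangle$. The set $X$ lies on an elliptic quintic of $\sigma$ that has every $L_i$ as a trisecant.*

3. *$s=5$, with a common transversal $\tau$. There is a nonzero linear map $y\mapsto Q_y$ from $\tau$ to quadratic forms such that each $Q_y$ vanishes at $y$, on $X$, and on every scene line through $y$.*

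4. *$s=4$, with finitely many common transversals. The curve $D$ of F5 is then two skew lines or a double line. The condition is that some cubic surface contains $X$, $D$, and all $L_i$, and is singular along any $L_i$ contained in $D$.*

5. *$s=4$, with common transversals forming the pencil through a point $O$ in a plane $\Pi$. Call the scene lines missing $O$ outer lines. Either the scene is deficient, or some quadric contains $X$, the scene lines through $O$, each point where two outer lines meet, and the line from $O$ to each point where three meet.*

6. *$s=3$. The scene is deficient.*

*For types 3–6, it suffices that $X$ is not planar.*

*Proof.* Assumption 1 gives $s\ge3$. For $s=5$ and $s=4$, the types distinguish whether the Klein form vanishes on $S^\perp$, so the list is exhaustive. We apply Theorem 1 with $U=V$ and write $\theta^j=\theta\cdot e_j$.

*Type 1.* Let $\theta\ne0$ be admissible, so that $\theta$ vanishes on $X$. Parametrize by $\gamma$ the twisted cubic $\Gamma$ through six of the eight centers. The components of $\theta\circ\gamma$ are binary sextics with six common zeros. Hence $\theta\circ\gamma=g\,c$, with $g$ a nonzero sextic and $c$ a constant covector. Since $c\cdot\gamma\equiv0$ and $\Gamma$ spans $V$, we get $c=0$. So $\theta$ vanishes on $\Gamma$.

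The components of $\theta$ are therefore combinations of the three minors in F3, and $\theta(x)\cdot x\equiv0$ is a linear syzygy. For two independent row combinations $a,b:V\to\mathbb C^3$, this gives
$$\theta(x)\cdot y=\det\big(a(x),b(x),a(y)\big).\tag{4}$$
The map $a$ is onto, and its kernel is a point $O\in\Gamma$. The zero set of (4) is exactly $\Gamma$, so $X\subset\Gamma$.

Every line through $O$ is tangent. For any other line $L$, the space $a(L)$ has dimension two, and tangency means $b(L)\subset a(L)$. Equivalently, a nonzero column combination vanishes on $L$, so $L$ is a chord. Conversely, each pair $(\Gamma,O)$ gives a nonzero field (4).

*Type 2.* Plane fields modulo trivial ones are the sections of the bundle $E$ in F4. Condition (C) says that the section vanishes on $X$.

Suppose a nonzero section vanishes on a surface. Since $H^0(E(-2))=0$, it is a linear form times the class of some $\theta_{\sigma'}$, with $\sigma'\notin\langle\sigma\rangle$. That class vanishes only on the lines in the pencil $\langle\sigma,\sigma'\rangle$, of which there are at most two. A plane and two lines contain at most seven of the eight centers. So the zero scheme of a nonzero section satisfying (C) is an elliptic quintic.

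For a scene line $L$, we have $\sigma\wedge L=0$. Restricting covectors to $L$ thus gives an exact sequence
$$0\to\mathcal O_L(3)\to E|_L\to\Omega_L(3)=\mathcal O_L(1)\to0.$$
Tangency says that the image of the section in $\mathcal O_L(1)$ is zero. In that case the section lies in $\mathcal O_L(3)$, and $L$ is a trisecant. Conversely, on a trisecant the image has at least three zeros and so vanishes.

*Type 3.* Put $Q_y(x)=\theta(x)\cdot y$ for $y\in\tau$. For $x\notin\tau$, the covector $\theta_\tau(x)$ spans the annihilator of $x$ and $\tau$. So (C) says that every $Q_y$ vanishes on $X$. By F2, $\theta$ is trivial exactly when every $Q_y$ is zero. A line through $y$ is tangent exactly when $Q_y$ vanishes on it.

It remains to realize a given family with $Q_y(y)=0$. Take $\tau=\{x_0=x_1=0\}$, $\theta^2=Q_{e_2}$, and $\theta^3=Q_{e_3}$. The cubic $x_2\theta^2+x_3\theta^3$ vanishes on $\tau$. Writing it as $-x_0\theta^0-x_1\theta^1$ completes the field.

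*Type 4.* By F5, plane fields modulo trivial ones correspond to the cubics $C$ containing $D$. The centers lie off $D$, so (C) says that $C$ vanishes on $X$. At a general point of a scene line $L\not\subset D$, the covectors $\theta_{\sigma_1},\theta_{\sigma_2}$ span the annihilator of $L$. Thus $L$ is tangent exactly when $C|_L=0$.

If a scene line $\tau$ lies in $D$, take $\sigma_1=\tau$. Then $\tau\wedge\sigma_2=0$, so $\sigma_2$ is not a line. Differentiating the definition of $C$ at $y\in\tau$ gives
$$dC_y(\xi)\,y=\theta(y)\wedge\theta_\tau(\xi)\wedge\theta_{\sigma_2}(y).$$
Here $\theta_\tau(\xi)$ ranges over the annihilator of $\tau$, which contains $\theta_{\sigma_2}(y)\ne0$. So $dC_y=0$ exactly when $\theta(y)$ vanishes on $\tau$.

*Type 5.* Take $O=e_3$ and $\Pi=\{x_0=0\}$. The outer lines lie in $\Pi$, and the centers lie off $\Pi$. Some scene line passes through $O$, because $s=4$. The trivial fields are generated by $x_0dx_1-x_1dx_0$ and $x_0dx_2-x_2dx_0$. Put $Q=\theta^3$. Then (C) says that $Q$ vanishes on $X$, and a line through $O$ is tangent exactly when $Q$ vanishes on it.

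By Lemma 2, we may suppose that there are two outer lines $\ell,\ell'$. They meet at a point $O'$. We claim that $\theta\mapsto Q$ is an isomorphism from the fields tangent to $\ell$ and $\ell'$, modulo trivial ones, onto the quadratic forms vanishing at $O$ and $O'$.

The map is well defined, since $\theta(O')$ vanishes on $\Pi$. Plane fields form a space of dimension 20, so the domain has dimension at least $20-4-8=8$. The target has dimension 8. If $Q=0$, then on $\Pi$ we have $(\theta^1,\theta^2)=\rho\,(-x_2,x_1)$ with $\rho$ linear. Tangency makes $\rho$ vanish on $\ell$ and $\ell'$, hence on $\Pi$. So $x_0$ divides $\theta^1$ and $\theta^2$, and $\theta$ is trivial. This proves the claim.

Consider a further outer line. Tangency is the vanishing of a linear form on it, and can be tested at two points. Suppose the line misses $O'$, and let $y$ be its intersection with $\ell$ or $\ell'$. Then $\theta(y)$ vanishes on the line exactly when it vanishes on $\Pi$, that is, when $Q(y)=0$.

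Suppose instead that the line contains $O'$. The quadratic form $\theta(x)\cdot O'$ on $\Pi$ vanishes on $\ell\cup\ell'$, and a line of $\Pi$ through $O'$ is tangent exactly when this form vanishes on it. So a third such line is tangent exactly when the form is zero. This in turn holds exactly when $OO'$ is tangent, that is, when $Q$ vanishes on $OO'$. As $\ell,\ell'$ were arbitrary, the stated condition is necessary and sufficient.

*Type 6.* Lemma 2 gives sufficiency. A scene that is not deficient contains four lines with no three concurrent. Indeed, if three scene lines meet at $O$, choose $L,L'$ missing $O$, and then two lines through $O$ that miss $L\cap L'$.

Any three of these four lines are independent, so they satisfy a relation $\sum c_iL_i=0$ with all $c_i\ne0$. As in the proof of Theorem 1, every solution of (2) satisfies $\sum c_iL_i\wedge w_i=0$. The left side defines a map from the eight-dimensional space $\bigoplus V/L_i$ to $V^*$. It is onto, since the four lines have no common point. Its kernel therefore has dimension four and equals $V$. The four lines span $S$, so $F$ comes from a vector of $V$. ∎

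Every smooth elliptic quintic gives critical configurations, as a direct argument shows.

**Proposition 1.** *Let $X$ be an infinite subset of a smooth space curve $Y$ of degree five and genus one. If all $L_i$ are trisecants of $Y$, the configuration is critical.*

*Proof.* The bundle on $Y$ with fibers $V/x$ has degree five. By Riemann–Roch it has at least five independent sections, so some section $u$ does not come from $V$. The section $L_i\wedge x\wedge u$ of $\mathcal O_Y(1)$ vanishes on a divisor of degree three in $Y\cap L_i$. Such sections form a two-dimensional space, which is filled by the linear forms vanishing on $L_i$. Hence (2) holds for some $w_i$. Since $X$ is infinite, $u|_X$ does not come from $V$. ∎

### B. Straight and Planar Motions

When $X$ spans a plane $H=\{h=0\}$, each $L_i$ meets $H$ in one point $y_i$, its *trace*.

**Theorem 3.** *Let Assumption 1 hold, and let $X$ be an analytic motion.*

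1. *If $X$ spans a line, the configuration is critical if and only if that line meets a common transversal.*

*In the remaining cases, $X$ spans a plane $H$.*

2. *If $s\ge5$, it is critical if and only if one of the following holds.*
   - *(a) $X$ and all traces lie on one conic.*
   - *(b) There are at most two distinct traces.*
   - *(c) There is a common transversal $\tau\not\subset H$, and $X$ lies on a conic $\Gamma$ through $z=\tau\cap H$. Moreover, for some $O\in\tau\setminus\{z\}$, each $L_i$ contains $O$, or meets $\Gamma\setminus\{z\}$, or passes through $z$ within the plane spanned by $\tau$ and the tangent of $\Gamma$ at $z$.*

3. *If $s\le4$ and the traces are not collinear, it is critical if and only if a quadric of $\mathbb P(S)$ other than the Klein quadric contains the scene lines, the lines of $S$ through centers, and the lines of $S$ in $H$.*

4. *If $s=3$ and the traces lie on a line $\tau$, it is critical if and only if the scene is not coplanar, or its lines and $\tau$ lie on a conic of the dual plane.*

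5. *If $s=4$ and the traces are collinear, the lines of $S$ in $H$ form a pencil. Take coordinates in which its vertex is $e_3$ and $h=x_0$, and write $L_i=\langle y_i,e_0+\delta_i\rangle$ with $\delta_i\in H$. The configuration is critical if and only if (b) holds, or $X$ lies on a conic $R=x_1\alpha+x_2\beta=0$, with $\alpha,\beta$ linear, and the numbers $\theta_R(y_i)\cdot\delta_i$ are the values at the $y_i$ of one quadratic form. Here $\theta_R=R\,dx_3-x_3(\alpha\,dx_1+\beta\,dx_2)$.*

*Proof. Case 1.* Condition (T) is empty, since $U\cap L_i=0$. Suppose that $U$ meets no common transversal. Then the $\theta_{\sigma_j}$ are independent everywhere on $U\setminus\{0\}$. As $X$ is infinite, (C) extends to all of $U$, and the coefficients of $\theta$ are linear by F2. So $\theta$ is trivial.

If a transversal $\tau$ meets $U$, then $\theta_\tau|_U=\lambda c$, with $c\ne0$ a constant covector and $\lambda$ a linear form with no zero on $X$. For a linear form $\mu$ independent of $\lambda$, the field $\mu^2c$ is admissible. It is nontrivial because $\mu^2/\lambda$ is not linear.

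For the planar cases, note that $X$ lies on at most one conic, which must be smooth. We use three observations, in which $Q$ denotes a quadratic form on $H$.

(i) The field $Qh$ satisfies (T) exactly when $Q$ vanishes at all traces.

(ii) If $\theta(x)|_H=0$ for all $x\in X$, then $\theta=Qh$. Otherwise $\theta|_H$ would be the equation of the conic through $X$ times a nonzero constant covector on $H$, contradicting $\theta(x)\cdot x\equiv0$.

(iii) For $0\ne\sigma\in S^\perp$ and $x\in H$, we have $\theta_\sigma(x)|_H=\det(x,z,\cdot)$ for some $z\in H$. Here $z=0$ exactly when $\sigma$ is a line in $H$. If $z\ne0$ and $\theta\cdot z\equiv0$, then F2 gives $\theta=\lambda\theta_\sigma+Qh$ with $\lambda$ linear.

*Case 2.* In (a), let $Q$ be the equation of the conic. The field $Qh$ is admissible. It is nontrivial, because a trivial field vanishing on $X$ has all $\lambda_j=0$. For $s=6$, (i) and (ii) show that there are no other admissible fields. Now let $S^\perp=\langle\sigma\rangle$.

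If $z=0$, then $\sigma$ is a line $\tau\subset H$ containing the traces. By (ii), the fields satisfying (C) are all the $Qh$. Such a field is trivial exactly when $Q|_\tau=0$. So criticality is equivalent to (b). Conversely, (b) implies $s=5$ and $z=0$.

If $z\ne0$, let $\theta$ be admissible and nontrivial. The form $R=\theta\cdot z$ vanishes on $X$ and at $z$. If $R=0$, we may take $\theta=Qh$ by (iii). Then (C) makes $Q$ vanish on $X\setminus\{z\}$, hence on $X$, which is (a).

Otherwise $R$ defines a smooth conic $\Gamma$. Suppose $\sigma$ is not a line. Then $\theta_\sigma$ has no zeros, so $\theta=t\theta_\sigma$ on $\Gamma$ for a section $t$ of $\mathcal O_\Gamma(1)$. This section is a linear form. Applying (ii) to $\theta-t\theta_\sigma$ gives $R=0$, a contradiction.

So $\sigma$ is a line $\tau$, and $z=\tau\cap H$. By (C), $\theta\cdot y=\lambda(y)R$ for $y\in\tau$, where $\lambda$ is linear and $\lambda(z)=1$. Let $O$ be the zero of $\lambda$. Lines through $O$ are tangent. A line meeting $\tau$ at a point other than $O$ and $z$ is tangent exactly when its trace lies on $\Gamma$. Differentiating $\theta(x)\cdot x=0$ gives $\theta(z)|_H=-dR_z$, so $\theta(z)$ is the plane named in (c). Thus (T) is exactly the condition on the lines in (c).

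Conversely, given (c), take $z=e_3$, $O=e_0$, and $h=x_0$. The field $\theta_R$ defined in case 5 has $\theta_R\cdot z=R$ and $\theta_R\cdot O=0$. It is therefore admissible and nontrivial.

*Cases 3 and 4.* Let $y:S\to H$ be contraction with $h$. It sends lines to their traces, and its kernel $S_H$ consists of the lines of $S$ in $H$. For $s=3$, no line of $S$ passes through a center. For $s=4$, exactly one does. It varies continuously with the center, and in case 3 it lies in $H$ for only finitely many centers.

Hence $\mathcal F$ is spanned by the tensors $y(\ell)\otimes\ell$, where $\ell$ runs over the scene lines and the lines of $S$ through centers. Let $I$ be the space of quadratic forms on $S$ vanishing on $S_H$. These are exactly the forms $F(y(\ell),\ell)$. Let $I_0\subset I$ consist of those that also vanish on all the lines just listed. Then $\dim\mathcal F=\dim I-\dim I_0$.

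In case 3, $\dim S_H=s-3$ and $\dim I=3s-3$, so (3) gives $\dim W=3+\dim I_0$. In case 4, $\dim S_H=1$ and $\dim I=5$, so $\dim W=4+\dim I_0$. The Klein form belongs to $I_0$, and it is nonzero on $S$ unless the scene is coplanar. A coplanar scene falls under case 4, with $\mathbb P(S)$ the dual plane and $S_H=\langle\tau\rangle$. Both statements follow.

*Case 5.* Write $S^\perp=\langle\tau,\sigma\rangle$, where $\tau\subset H$ contains the traces. The vector $z$ of (iii) is nonzero, since otherwise transversals would cover $H$. It is the vertex $e_3$ of the pencil. Condition (C) says exactly that $R=\theta\cdot z$ vanishes on $X$.

If $R=0$, then $\theta=Qh$ modulo trivial fields, and we obtain (b) as before. If $R\ne0$, then $\theta$ is nontrivial, and (iii) gives $\theta=\theta_R+Qh$ modulo trivial fields. Condition (T) reads $\theta_R(y_i)\cdot\delta_i+Q(y_i)=0$. ∎

## V. Recovering the Linear Velocity and the Lines

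The classification lets us guarantee uniqueness by choosing either the motion or the scene. Assumption 1 remains in force.

**Corollary 1.** *If $X$ lies on no cubic surface, as holds for twenty generic views, the configuration is critical if and only if the scene is deficient.*

*Proof.* If $s=6$, the components of an admissible field are quadratic forms vanishing on $X$, so they are zero. If $s=5$, the cubic components of $\theta\wedge\theta_\sigma$ are zero for the same reason, and $\theta$ is trivial by F2. For $s\le4$, apply types 4–6 of Theorem 2. The converse is Lemma 2. ∎

**Corollary 2.** *No analytic motion is critical for either of the following scenes:*

1. *$N\ge9$ lines outside a fixed proper algebraic subset of the space of $N$-tuples;*
2. *any scene containing, for each of the three Manhattan directions, three coplanar lines of that direction, where the three planes have independent normals.*

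*In the first statement, nine cannot be replaced by eight.*

*Proof.* Both scenes have $s=6$. In the second, differences of parallel lines span the Plücker vectors at infinity, and the three directions supply the rest. So there is no common transversal. Only type 1 of Theorem 2 and case 2(a) of Theorem 3 can occur.

Space conics have eight parameters, and lines meeting a given conic have three. Twisted cubics with a marked point have thirteen parameters, and their permitted lines have two. Since $8+3N<4N$ and $13+2N<4N$ for $N\ge9$, the first statement follows.

Eight general lines meet 92 smooth complex conics [19]. The projection from the irreducible 32-dimensional variety of conics with eight incident lines is therefore dominant. Real conics with real points, together with real incident lines, are Zariski dense in that variety. So the projection is a local diffeomorphism at one such point, and an open set of real eight-line scenes has a critical conic arc.

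For the second scene, let $E_1,E_2,E_3$ be the vanishing points. Suppose a conic in a plane $H$ is critical. The traces of each triple are collinear and lie on a smooth conic, so two of them coincide. This puts every $E_k$ in $H$, which is impossible because $H$ is not the plane at infinity.

Suppose that $(\Gamma,O)$ is a critical twisted cubic, and choose $E_k\ne O$. If $E_k\notin\Gamma$, then by F3 at most two permitted lines pass through $E_k$. If $E_k\in\Gamma$, all three lines through it are chords. They are then three coplanar generators of an irreducible quadric cone, which is also impossible. ∎

For these scenes, Assumption 1(a) holds automatically. The only requirement on an analytic motion is that it not remain in a plane through one of the lines.

We now add the accelerometer. Suppose that it gives $\ddot p$ up to an unknown member of a linear space $\mathcal E$ of functions. Compensated gravity, as in [1], corresponds to $\mathcal E=0$. Unknown gravity and constant bias correspond to $\mathcal E=\{g+\mathbf R(t)b:g,b\in\mathbb R^3\}$, with $\mathbf R(t)$ the attitude.

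**Corollary 3.** *For a twice differentiable motion that is not critical, the measurements determine the metric velocity and the lines relative to the camera if and only if $\ddot p\notin\mathcal E$.*

*Proof.* The configurations with the same images have trajectories $\lambda p+a$ with $\lambda>0$. Such a trajectory fits the accelerometer exactly when $(\lambda-1)\ddot p\in\mathcal E$. ∎

Under these conditions, the planar target of [1] is not needed to determine the state.

## VI. Examples

Two explicit families show that adding lines need not remove the ambiguity. Both can be checked directly from (1).

**A ground robot facing a wall.** Let the wall be $\{y=0\}$, carrying any number of vertical lines and horizontal lines at heights $h_i\neq0$. Let the camera move arbitrarily in $\{z=0,\ y>0\}$. The moment of a horizontal line is proportional to $(0,h_i,y)$. So (1) is solved by
$$u=(0,0,1/y),\qquad w_i=(0,1/h_i,0),$$
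with $w_i=0$ for the vertical lines. This is case 4 of Theorem 3, where the dual conic is a pair of pencils. The Manhattan structure alone does not prevent criticality.

**An ambiguity that survives a perfect IMU.** Let $p(t)=(t,t^2,t^3)$ for $t\in[0,1]$. Let $L_i$ join $p(a_i)$ and $p(b_i)$, with $a_i,b_i\notin[0,1]$. Its moment is proportional to
$$m_i(t)=\big(a_ib_i+t(a_i+b_i),\ -(a_i+b_i+t),\ 1\big).$$
Take $u=(0,0,t)$ and $w_i=(0,-1,-a_i-b_i)$. Then $m_i^Tu=m_i^Tw_i=t$.

The motion $p+\varepsilon u$, with the lines $L_i+\varepsilon w_i$, has the same images and the same acceleration as the original, but a different velocity. The acceleration is not constant. Moreover, $m_i^T\dot p=(t-a_i)(t-b_i)\ne0$, so every line satisfies the excitation inequality of [1] throughout the interval. That inequality therefore does not ensure identifiability on a finite interval once the velocity is unknown.

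## VII. Conclusions

We determined when lines seen with known attitude fix the camera trajectory and the map up to translation and scale. Under complete visibility and Assumption 1, the ambiguity is a space of quadratic plane fields, and it is listed completely for analytic motions. For a nondeficient scene, any motion that lies on no cubic surface suffices. For nine generic lines, or nine suitably placed Manhattan lines, every analytic motion suffices.

These results concern exact data and apply to every estimator. Future work includes partial visibility, errors in the attitude, and convergence rates of observers near a critical configuration.
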